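# Debiased BP-MPC: Global Closed-Loop Optimality at the Monte Carlo Rate for Input-Convex Stochastic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backpropagation through a closed-loop simulation differentiates the cost of the simulated controller, and schemes that use it to tune model predictive control (MPC) are known to reach critical points. We show that a rarely evaluated recursive correction turns this gradient into an unbiased, finite-variance sample of the gradient of the *optimal* infinite-horizon cost.

We assume a bounded discounted cost, noise with a known density of finite Fisher information along the input directions, and strong convexity of the optimal costs in the first input. The last condition holds for constrained linear-quadratic problems. It also holds for sufficiently fine Euler discretizations of control-affine systems with bounded drift and nondegenerate Gaussian noise.

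If the simulated controller meets a fixed tolerance, the correction at most doubles the expected number of simulations. Such a controller can always be constructed at a cost that does not depend on the target accuracy. Online tuning then brings the closed-loop cost within $\varepsilon$ of the best policy that respects the constraints of the MPC, from every admissible state, using $O(1/\varepsilon)$ expected simulation steps and quadratic programs per time-step. The constant has no explicit dependence on the state dimension, but in general it is exponential in the effective horizon. We prove that both this growth and the factor $1/\varepsilon$ are unavoidable under simulation access.

## I. Introduction

The performance of a model predictive controller depends on the cost that it minimizes, and the best choice is rarely the cost by which the closed loop is judged. Gros and Zanon [2] showed that a modified cost can make MPC optimal even under noise, but their modification involves the unknown optimal value function.

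Differentiable optimization offers a way to search for a good cost from closed-loop simulations [3]. The BP-MPC method of Zuliani, Balta and Lygeros [1] does this with a guarantee of convergence to a critical point, later extended to uncertain systems in [4]. Global guarantees and performance from unseen initial conditions are left open in [1]. General results on the global optimality of policy gradients require a policy class that is closed under policy improvement, or nearly so, or that contains an optimal policy [5]. A fixed MPC parameterization need not have either property.

We change the function that is differentiated. Let $Q^\star(x,u)$ be the cost of applying $u$ at state $x$ and acting optimally afterwards. In many constrained problems $Q^\star$ is strongly convex in $u$, so stochastic gradient descent on $Q^\star$ would find the optimal input. However, simulating $Q^\star$ seems to require the optimal controller. Substituting a suboptimal controller gives one step of policy iteration, which reduces the error without removing it [6]. Nesting such steps multiplies their costs.

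This multiplication is a familiar obstacle. The standard bounds for scenario trees [7] and sparse sampling [8] lead to $\varepsilon^{-O(\log(1/\varepsilon))}$ samples at a fixed discount factor. General bounds for cutting-plane methods are exponential in the state dimension [9]. Random grids [10] need known transition densities that are bounded relative to a common measure. Multilevel iterations have polynomial cost for finitely many inputs, with a problem-dependent exponent [11].

The closest work to ours is [12], which exploits the smoothness of an entropy-regularized Bellman operator to estimate values with $\tilde O(\varepsilon^{-4})$ samples. Multilevel methods for regularized problems on general spaces appear in [13]. The Monte Carlo rate, or a rate arbitrarily close to it, is known for a fixed number of stages [14], [15] and for semilinear heat equations on a finite time interval [16]. Branching processes give unbiased representations of such equations for small polynomial nonlinearities or short intervals [17].

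To our knowledge, no unbiased estimator with finite variance and finite expected cost was available for infinite-horizon constrained control at an arbitrary discount factor. Under Assumptions 1 and 2 below (bounded cost, smooth noise, and strong convexity in the first input), our contributions are the following.

1. Given a controller that meets a fixed tolerance, we sample $\nabla_uQ^\star$ without bias and with bounded variance, using at most two closed-loop simulations on average (Theorem 1).
2. With $k$ such samples per time-step, the closed-loop cost is within $O(1/k)$ of the optimum over all admissible causal policies (Theorem 2). The optimal cost itself can also be sampled without bias.
3. We construct a controller that meets the tolerance. For discount factor $\gamma$ and $H=1/(1-\gamma)$, the total expected effort per time-step is $\exp(O(H\log^2(HK)))/\varepsilon$, where $K$ is a condition number (Theorem 3).
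4. We prove a lower bound of order $2^H/\varepsilon$ on simulator calls, for problems with $K=O(H^4)$. The factor $1/\varepsilon$ is necessary even for a scalar linear system (Theorem 4).

We use randomized telescoping [18], [19], which was applied to stochastic gradient descent in [20]. We also use the fact, central to [6] and [12], that input errors cause second-order losses. The new step is to let the estimator call itself, and to show that a single accuracy threshold controls both the size of the recursion and its variance.

Our setting differs from that of [1]. The tuning is performed online at the measured state, so we do not solve the offline problem of finding the best constant weights. Noise is essential. The constants are large, and we make no claim of practical efficiency.

Section II states the problem. Section III collects three stochastic gradient routines. Section IV constructs the unbiased gradient, and Section V uses it in closed loop. Section VI removes the need for a given controller and presents the lower bounds.

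*Notation.* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. All problem data are Borel measurable. Every call to a randomized routine uses fresh randomness.

## II. Problem formulation

### A. System dynamics and constraints

We consider the system

$$x_{t+1}=f\big(x_t,\;G(x_t)u_t+w_t,\;\xi_t\big),\tag{1}$$

where $(w_t)$ and $(\xi_t)$ are independent i.i.d. sequences. This covers control-affine systems with additive noise. With $G=I$, it covers general nonlinear systems with actuator noise. The matrix $G(x)$ is known. A *simulator call* takes a pair $(x,v)$ and returns a sample of $f(x,v,\xi)$.

The state must remain in $\mathcal X\subseteq\mathbb R^{n_x}$. Each $x\in\mathcal X$ has a nonempty compact polytope $U(x)\subset\mathbb R^{n_u}$ of admissible inputs, and every $u\in U(x)$ keeps the successor $x^+$ in $\mathcal X$ almost surely. A policy is *admissible* if $u_t\in U(x_t)$ for all $t$. It may be randomized and depend on the whole past.

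For $\gamma\in(0,1)$, define

$$J^\pi(x)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\ell(x_t,u_t)\,\Big|\,x_0=x\Big],\qquad V^\star(x)=\inf_{\pi\text{ admissible}}J^\pi(x),\qquad H=\frac1{1-\gamma}.$$

**Assumption 1.** The cost $\ell$ is continuously differentiable in $u$, with $0\le\ell\le1$ and $\|\nabla_u\ell\|\le L$ on admissible pairs. The noise $w$ has a known density $\varphi$ with an integrable weak gradient. For some $\iota>0$, the score

$$S(x,w)=-G(x)^\top\nabla\varphi(w)/\varphi(w)$$

satisfies $\|S(x,w)\|_{L^2}\le\iota$ for all $x\in\mathcal X$.

Bounded noise is allowed, so hard state constraints can be enforced. For example, the density

$$\varphi_s(w)=s^{-1}\cos^2\big(\pi w/(2s)\big),\qquad |w|\le s,\tag{2}$$

gives $\iota=\pi/s$ when $G=1$.

For a bounded measurable $V$ on $\mathcal X$, extended by zero outside $\mathcal X$, let $PV(x,u)=\mathbb E\,V(x^+)$. We use the likelihood ratio formula [21] in the following form.

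**Lemma 1.** Under Assumption 1, $PV$ is continuously differentiable in $u$, and

$$\nabla_uPV(x,u)=\mathbb E[V(x^+)S(x,w)],\qquad\|\nabla_uPV(x,u)\|\le\iota\sup|V|.$$

*Proof.* We have $PV(x,u)=\int\Psi(v)\varphi(v-G(x)u)\,dv$, where $\Psi(v)=\mathbb E\,V(f(x,v,\xi))$ is bounded. Since $\nabla\varphi$ is integrable, this convolution is continuously differentiable and the derivative can be placed on $\varphi$. The identity follows because $\nabla\varphi=0$ almost everywhere on $\{\varphi=0\}$. The bound follows from the Cauchy–Schwarz inequality. ∎

### B. Model predictive control

We think of $U(x)$ as the set of feasible first inputs of a recursively feasible robust MPC, such as that of [22]. Thus $u\in U(x)$ if and only if $F(x)(u,z)\le d(x)$ for some vector $z$ of remaining decision variables. We keep these constraints and tune a linear cost term $p$:

$$\min_{u,z}\ \tfrac12\|u\|^2+p^\top u\quad\text{subject to}\quad F(x)(u,z)\le d(x).\tag{3}$$

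The optimal $u$ of this quadratic program (QP), denoted by $\mathrm{MPC}(x,p)$, is the projection of $-p$ onto $U(x)$.

Optimality always refers to the given sets $U(x)$. If they exclude some safe inputs, the benchmark $V^\star$ excludes them too.

### C. Convexity in the first input

Define the finite-horizon optimal costs by

$$V_0=0,\qquad Q_j=\ell+\gamma PV_{j-1},\qquad V_j(x)=\min_{u\in U(x)}Q_j(x,u).$$

By Lemma 1 and compactness of $U(x)$, standard dynamic programming applies [23, Chs. 3–4]. In particular, $0\le V^\star-V_j\le\gamma^jH$ and $V^\star(x)=\min_{u\in U(x)}Q^\star(x,u)$, where $Q^\star=\ell+\gamma PV^\star$.

We call

$$\rho(x,u)=Q^\star(x,u)-V^\star(x)\in[0,H]$$

the *regret* of $u$. Telescoping gives, for every admissible policy,

$$J^\pi(x)-V^\star(x)=\mathbb E\sum_{t\ge0}\gamma^t\rho(x_t,u_t).\tag{4}$$

**Assumption 2.** There is $\mu>0$ such that $Q_j(x,\cdot)$ is $\mu$-strongly convex on $U(x)$ for all $j\ge1$ and $x\in\mathcal X$.

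The limit $Q^\star$ inherits this property. Its minimizer $u^\star(x)$ therefore satisfies

$$\rho(x,u)\ge\tfrac\mu2\|u-u^\star(x)\|^2.\tag{5}$$

The constants $L$, $\iota$ and $\mu$ are known to the algorithms. We now verify Assumption 2 for two classes of systems.

**Proposition 1.** Let $x^+=Ax+Bu+Ew+\xi$, with $B=EG$. Suppose that $\{(x,u):x\in\mathcal X,\ u\in U(x)\}$ is convex and that $\ell(x,u)-\frac\mu2\|u\|^2$ is convex on this set. Then Assumption 2 holds.

*Proof.* If $V_{j-1}$ is convex, then $PV_{j-1}$ is jointly convex on admissible pairs, and so is $Q_j-\frac\mu2\|u\|^2$. Partial minimization shows that $V_j$ is convex. The claim follows by induction. ∎

After scaling the cost, this includes the stochastic linear-quadratic regulator with compact polytopic state and input constraints. The matrix $A$ need not be stable.

**Proposition 2.** Let $\mathcal X=\mathbb R^{n_x}$, let $\sigma,\lambda>0$, and consider

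$$x^+=x+h\big(f_0(x)+B(x)u\big)+w,\qquad w\sim\mathcal N(0,\sigma^2hI),$$

with $\gamma=1-\lambda h$ and $\ell=h\big(c(x)+\frac12u^\top Ru\big)$. Suppose that $R\succeq rI\succ0$ and that, on admissible pairs,

$$0\le\ell\le h,\qquad\|f_0+Bu\|\le b,\qquad\|B\|\le\beta.$$

Set $\nu=\max\{\lambda,36b^2/\sigma^2\}$. If

$$0<h\le1,\qquad\nu h\le\tfrac12,\qquad16\beta^2\nu h\ln\frac1{\nu h}\le\lambda\sigma^2r,\tag{6}$$

then Assumption 2 holds with $\mu=hr/2$. The score bound holds with $\iota^2=hn_u\beta^2/\sigma^2$.

*Proof.* See Appendix A. ∎

Condition (6) holds for all sufficiently small $h$ and does not involve $n_x$. The state cost $c$ may be nonconvex and discontinuous.

## III. Stochastic gradient routines

Fix $\kappa>0$. A randomized routine $g$ is an *exact sampler* if, on all admissible pairs,

$$\mathbb E\,g(x,u)=\nabla_uQ^\star(x,u),\qquad\mathbb E\|g(x,u)\|^2\le\mu\kappa.\tag{7}$$

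This section describes what can be done with an exact sampler. The next section builds one from the same routines.

**Algorithm 1. Routines based on a gradient sampler $g$.**

$\mathrm{Descend}(x,m)$:

1. Set $p^1=0$.
2. For $i=1,\dots,m$, set $u^i=\mathrm{MPC}(x,p^i)$ and $p^{i+1}=\alpha_i\,g(x,u^i)-u^i$, where $\alpha_i=2/(\mu(i+1))$.
3. Return $\frac2{m(m+1)}\sum_{i=1}^mi\,u^i$.

$\mathrm{Compare}(x,u,u',m)$:

1. Draw $\theta_1,\dots,\theta_m$ independently and uniformly from $[0,1]$.
2. Return $\frac1m\sum_{i=1}^m\big\langle g\big(x,u'+\theta_i(u-u')\big),\,u-u'\big\rangle$.

$\mathrm{Select}(x,m)$:

1. Obtain $u$ and $u'$ from two independent runs of $\mathrm{Descend}(x,m)$.
2. Return $u$ if $\mathrm{Compare}(x,u,u',m)\le0$, and $u'$ otherwise.

The three routines call $g$ exactly $m$, $m$ and $3m$ times, respectively. The first is projected stochastic gradient descent with the averaging of [24]. We also need its behavior under bias.

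**Lemma 2.** Let $\Phi$ be differentiable and $\mu$-strongly convex on $U(x)$. Suppose that $\mathbb E\|g(x,u)\|^2\le\mu\kappa$ and $\|\mathbb Eg(x,u)-\nabla\Phi(u)\|\le e$ on $U(x)$. Then $\bar u=\mathrm{Descend}(x,m)$ satisfies

$$\mathbb E\,\Phi(\bar u)-\min_{U(x)}\Phi\le\frac{4\kappa}m+\frac{2e^2}\mu.$$

If $e=0$, the bound improves to $2\kappa/m$.

*Proof.* See Appendix B. ∎

Lemma 2 controls the first moment of the regret. Our recursion needs its second moment, while still assuming only two moments of $g$. One comparison closes this gap.

**Lemma 3.** Let Assumptions 1 and 2 hold, and let $g$ be an exact sampler.

1. For $u,u'\in U(x)$, $\mathrm{Compare}(x,u,u',m)$ has mean $\rho(x,u)-\rho(x,u')$ and variance at most $4\kappa\big(\rho(x,u)+\rho(x,u')\big)/m$.
2. $\|\rho(x,\mathrm{Select}(x,m))\|_{L^2}\le6\kappa/m$.

*Proof.* Write $\rho=\rho(x,u)$ and $\rho'=\rho(x,u')$. The mean in the first claim is the integral of $\nabla_uQ^\star$ along the segment from $u'$ to $u$. By (5),

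$$\|u-u'\|^2\le\frac4\mu(\rho+\rho').$$

Each of the $m$ independent summands therefore has second moment at most $4\kappa(\rho+\rho')$. This proves the first claim.

In Select, $\rho$ and $\rho'$ are independent, with means at most $2\kappa/m$. Since $\min\{\rho,\rho'\}^2\le\rho\rho'$, we obtain

$$\|\min\{\rho,\rho'\}\|_{L^2}\le2\kappa/m.$$

Let $\zeta$ be the output of Compare minus $\rho-\rho'$. The first claim gives $\mathbb E\zeta^2\le16\kappa^2/m^2$. The worse input can be selected only if $|\zeta|\ge|\rho-\rho'|$. Hence the selected input has regret at most $\min\{\rho,\rho'\}+|\zeta|$, and the triangle inequality proves the second claim. ∎

## IV. Differentiating the optimal cost

### A. Backpropagation through a base controller

Let $\pi_b$ be an admissible state feedback, possibly randomized, such as an MPC tuned offline by [1]. Write $J^b$ for its cost and set $Q^b=\ell+\gamma PJ^b$.

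An *episode* from $(x,u)$ is generated as follows. Draw $w$, set $v=G(x)u+w$, and sample $y_0=f(x,v,\xi)$. Independently draw $\tau\ge0$ with $\mathbb P(\tau=t)=(1-\gamma)\gamma^t$. Simulate $\pi_b$ from $y_0$ to obtain states and inputs $(y_t,a_t)$ for $0\le t\le\tau$, and set

$$C=\sum_{t=0}^\tau\ell(y_t,a_t).$$

On average, an episode uses $H$ simulator calls and $H$ evaluations of $\pi_b$. Since $\mathbb P(\tau\ge t)=\gamma^t$, we have $\mathbb E[C\mid w,y_0]=J^b(y_0)$.

An episode offers two gradient estimates:

$$g_{\rm BP}=\nabla_u\ell(x,u)+\gamma G(x)^\top\nabla_vC,\qquad g_{\rm LR}=\nabla_u\ell(x,u)+\gamma S(x,w)\,C.$$

Here $\nabla_vC$ is a measurable selection of the conservative Jacobian computed by backpropagation, as in [1], with all randomness other than $w$ held fixed.

**Lemma 4.** Under Assumption 1, $\mathbb Eg_{\rm LR}=\nabla_uQ^b(x,u)$ and $\|g_{\rm LR}\|_{L^2}\le L+2H\iota$.

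Suppose in addition that $g_{\rm BP}$ is integrable and that $v\mapsto C$ is almost surely path-differentiable on an open set containing the support of $v$. Then $\mathbb Eg_{\rm BP}=\nabla_uQ^b(x,u)$.

*Proof.* The claims about $g_{\rm LR}$ follow from Lemma 1, the bound $C\le\tau+1$, and $\mathbb E(\tau+1)^2\le2H^2$.

A conservative Jacobian equals the gradient almost everywhere [25, Theorem 1]. Since $v$ has a density, backpropagation returns the gradient almost surely. For almost every value of the other randomness, the function $C(v)\varphi(v-G(x)u)$ is integrable, and so are its weak derivatives along the columns of $G(x)$. These derivatives therefore integrate to zero. The product rule gives $\mathbb E[G(x)^\top\nabla_vC]=\mathbb E[S(x,w)C]$. ∎

Let $g_b$ denote either estimate, subject to the conditions of Lemma 4. Let $\Gamma\in(0,\infty)$ bound $\|g_b\|_{L^2}$ on admissible pairs. The choice $g_b=g_{\rm LR}$ and $\Gamma=L+2H\iota$ is always available. Backpropagation, when it applies, replaces this bound by one that depends on the closed-loop sensitivities.

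Define

$$\delta=\min\Big\{1,\frac\mu{5000H^2\iota^2}\Big\},\qquad m_0=\Big\lceil\frac{96\Gamma^2}{\mu\delta}\Big\rceil,\qquad\kappa=\frac{m_0\delta}{24}.\tag{8}$$

Then $4\Gamma^2/\mu\le\kappa\le4\Gamma^2/\mu+\delta/24$.

**Assumption 3.** $\|\rho(x,\pi_b(x))\|_{L^2}\le\delta$ for every $x\in\mathcal X$.

By (4), this holds if $\pi_b$ is deterministic and $J^b-V^\star\le\delta$ on $\mathcal X$. The tolerance does not depend on the final accuracy. Section VI-A constructs a controller that meets it.

### B. Removing the bias

We have

$$Q^\star=Q^b-\gamma P(J^b-V^\star).$$

By (4), $J^b(y_0)-V^\star(y_0)$ is $H$ times the expected regret of the last input of the episode. It therefore suffices to estimate this single regret without bias. For $j\ge0$, set

$$m_j=4^jm_0,\qquad q_j=\frac{8^{-j}}{20m_0}.$$

**Algorithm 2. Debiased backpropagation.**

$\mathrm{Gradient}(x,u)$:

1. Simulate an episode from $(x,u)$ and compute $g_b$.
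2. Set $D=\mathrm{Regret}(y_\tau,a_\tau)$.
3. Return $g_b-\gamma H\,S(x,w)\,D$.

$\mathrm{Regret}(y,a)$:

1. Draw level $j\ge0$ with probability $q_j$. With the remaining probability, return $0$.
2. Set $a'=a$ if $j=0$, and $a'=\mathrm{Select}(y,m_{j-1})$ otherwise.
3. Set $a''=\mathrm{Select}(y,m_j)$.
4. Return $\mathrm{Compare}(y,a',a'',m_j)/q_j$.

The routines Select and Compare use Gradient itself as their sampler.

The recursion closes because the regret is small. Estimating a regret of size $\delta$ takes about $\kappa/\delta$ gradient samples and gives a second moment of about $\delta^2$. The product of these quantities vanishes with $\delta$. The correction can therefore be rare enough for the recursion to die out, and still frequent enough to keep the variance small.

**Lemma 5.** Let Assumptions 1 and 2 hold. Suppose that Regret is run with an exact sampler, at a fixed state $y$ and a random input $a\in U(y)$ satisfying $\|\rho(y,a)\|_{L^2}\le\delta$. Its output $D$ satisfies

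$$\mathbb ED=\mathbb E\rho(y,a),\qquad\mathbb ED^2\le1220\,\kappa\delta.$$

*Proof.* Condition on level $j$. Let $\Delta_j$ be the output of Compare, and write $\rho'=\rho(y,a')$ and $\rho''=\rho(y,a'')$. Then

$$\|\rho'\|_{L^2}\le24\kappa/m_j,\qquad\|\rho''\|_{L^2}\le6\kappa/m_j.$$

For $j=0$, the first bound is the hypothesis, since $\delta=24\kappa/m_0$. All other cases follow from Lemma 3.

Regrets are nonnegative, so $(\rho'-\rho'')^2\le\rho'^2+\rho''^2$. The variance bound of Lemma 3 now gives

$$\mathbb E\Delta_j^2\le\mathbb E\rho'^2+\mathbb E\rho''^2+\frac{4\kappa}{m_j}\mathbb E(\rho'+\rho'')\le(576+36+120)\frac{\kappa^2}{m_j^2}.$$

Consequently,

$$\mathbb ED^2=\sum_{j\ge0}\frac{\mathbb E\Delta_j^2}{q_j}\le\frac{732\cdot20\,\kappa^2}{m_0}\sum_{j\ge0}2^{-j}=1220\,\kappa\delta.$$

In particular, $D$ is integrable. Let $r_{-1}=\mathbb E\rho(y,a)$ and $r_j=\mathbb E\rho(y,\mathrm{Select}(y,m_j))$. Since $r_j\to0$,

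$$\mathbb ED=\sum_{j\ge0}\mathbb E\Delta_j=\sum_{j\ge0}(r_{j-1}-r_j)=r_{-1}.\qquad∎$$

**Theorem 1.** Under Assumptions 1–3, Gradient terminates almost surely at every admissible pair and simulates at most two episodes in expectation. Its output $g$ satisfies

$$\mathbb Eg=\nabla_uQ^\star(x,u),\qquad\mathbb E\|g\|^2\le\mu\kappa\le4\Gamma^2+\frac{\mu\delta}{24}.$$

*Proof.* We first bound the size of the recursion. We then analyze a truncated version and pass to the limit.

*Termination.* At level $j$, a call to Gradient makes at most

$$\tfrac34m_j+3m_j+m_j\le5m_j$$

direct recursive calls. Their number depends only on the level, which is drawn independently of everything else. The calls thus form a Galton–Watson tree with mean offspring at most $\sum_j5m_jq_j=1/2$. This tree is almost surely finite and has expected size at most two. Each node simulates one episode.

*Truncation.* For the analysis only, define $g^{[0]}=\nabla_uQ^\star$. Let $g^{[d]}$ be Gradient with its direct recursive calls replaced by calls to $g^{[d-1]}$. We show by induction that every $g^{[d]}$ is an exact sampler.

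By (4) and Assumption 3, $0\le J^b-V^\star\le H\delta$. Lemma 1 gives

$$\|\nabla_uQ^\star\|\le\Gamma+\iota H\delta.$$

By (8), $\Gamma^2\le\mu\kappa/4$. Since $\delta\le24\kappa$, we also have $(\iota H\delta)^2\le\mu\delta/5000\le\mu\kappa/4$. Thus $g^{[0]}$ satisfies (7).

Suppose that $g^{[d-1]}$ is exact, and consider $g^{[d]}$. Conditionally on $(w,y_0,\tau,y_\tau)$, the input $a_\tau$ has the law of $\pi_b(y_\tau)$. Lemma 5 therefore applies. Together with (4), it yields

$$\mathbb E[HD\mid w,y_0]=J^b(y_0)-V^\star(y_0),\qquad\mathbb E[D^2\mid w,y_0]\le1220\,\kappa\delta.\tag{9}$$

By Lemmas 1 and 4,

$$\mathbb Eg^{[d]}=\nabla_uQ^b-\gamma\nabla_uP(J^b-V^\star)=\nabla_uQ^\star.$$

Moreover,

$$\|g^{[d]}\|_{L^2}\le\Gamma+H\iota\sqrt{1220\,\kappa\delta}\le\Big(\tfrac12+\sqrt{\tfrac{1220}{5000}}\Big)\sqrt{\mu\kappa}\le\sqrt{\mu\kappa}.$$

This completes the induction.

*Limit.* Run $g$ and all the $g^{[d]}$ with the same randomness at corresponding nodes. Since the tree is finite, almost surely $g^{[d]}=g$ for all large $d$. The sequence is bounded in $L^2$ and hence uniformly integrable, so its mean passes to the limit. Fatou's lemma gives the second-moment bound. ∎

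## V. Closed-loop optimization scheme

We now use the debiased gradient to tune (3) at the measured state.

**Algorithm 3. Online tuning with $k$ iterations.** At each time $t$:

1. Measure $x_t$.
2. Compute $u_t=\mathrm{Descend}(x_t,k)$, using Gradient as the sampler.
3. Apply $u_t$.

**Theorem 2.** Under Assumptions 1–3, Algorithm 3 defines an admissible policy $\pi_k$ such that

$$0\le J^{\pi_k}(x)-V^\star(x)\le\frac{2H\kappa}k\qquad\text{for all }x\in\mathcal X.$$

In expectation, each time-step uses at most $2k$ solutions of (3), $2Hk$ simulator calls, and $2Hk$ evaluations of $\pi_b$. These counts exclude work performed inside $\pi_b$.

*Proof.* The applied input is a convex combination of points of $U(x_t)$, so the policy is admissible. Theorem 1 and Lemma 2 give $\mathbb E[\rho(x_t,u_t)\mid x_t]\le2\kappa/k$. Substituting in (4) proves the bound.

The expected total number of calls to Gradient is at most $2k$. Each solution of (3) is followed by its own call to Gradient. Each call simulates one episode, whose length is independent of the shape of the recursion tree. The counts follow. ∎

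The constraints hold almost surely for every $k$, since sampling errors affect only the cost of (3).

Under noise, the best achievable cost is usually unknown, and controllers are assessed against lower bounds such as those of [26]. Our construction estimates it directly.

**Corollary 1.** Under Assumptions 1–3, start an episode at $y_0=x$ and set $D=\mathrm{Regret}(y_\tau,a_\tau)$. Then

$$\mathbb E[HD]=J^b(x)-V^\star(x),\qquad\mathbb E[C-HD]=V^\star(x).$$

Both estimates have finite variance and use at most two episodes in expectation. Hence $O(\varepsilon^{-2})$ expected episodes estimate either quantity with root-mean-square error $\varepsilon$.

*Proof.* Gradient is exact by Theorem 1, so the argument for (9) applies. The episode cost $C$ has mean $J^b(x)$ and finite variance. The recursion tree has the same law as in Theorem 1. ∎

**Remark 1.** A deterministic budget costs only a logarithmic factor. Abort a run of Descend when its total operation count exceeds twice the bound on its mean. Make up to $r$ attempts, apply the first completed result, and use $\pi_b$ if all attempts fail. Each attempt succeeds with probability at least $1/2$. Since regret is nonnegative, a completed run has conditional expected regret at most $4\kappa/k$. The closed-loop gap is therefore at most $H(4\kappa/k+2^{-r}\delta)$.

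## VI. Extensions

### A. Constructing a base controller

Assumption 3 can be removed by nesting Descend to a fixed depth. This is expensive, but the depth does not grow with the target accuracy.

**Theorem 3.** Let Assumptions 1 and 2 hold, and set $K=2+(L+H\iota)^2/\mu$. For an absolute constant $c$, there is an explicit controller satisfying Assumption 3 that uses at most $\exp(cH\ln^2(HK))$ simulator calls and solutions of (3) per evaluation.

Consequently, for every $\varepsilon\in(0,1]$, there is an explicit admissible policy with $J^\pi-V^\star\le\varepsilon$ on $\mathcal X$ that uses at most

$$\frac{\exp\big(cH\ln^2(HK)\big)}\varepsilon$$

simulator calls and solutions of (3) per time-step, in expectation.

*Proof.* Take $g_b=g_{\rm LR}$ and $\Gamma=L+2H\iota$ in (8). Set

$$\eta=\frac{\delta^2}{2H},\qquad m=\Big\lceil\frac{8\kappa}\eta\Big\rceil,\qquad d=\Big\lceil H\ln\frac H\eta\Big\rceil.$$

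We define controllers $\pi^j$ and cost samplers $Z_j$ recursively, starting from $Z_0=0$. The controller $\pi^j(x)$ runs $\mathrm{Descend}(x,m)$ with the gradient sampler

$$\nabla_u\ell(x,u)+\gamma S(x,w)Z_{j-1}(x^+).\tag{10}$$

The sampler $Z_j(x)$ draws $u=\pi^j(x)$ and a fresh successor $x^+$, and returns $\ell(x,u)+\gamma Z_{j-1}(x^+)$. Thus $0\le Z_j\le H$, and (10) has second moment at most $(L+H\iota)^2\le\mu\kappa$.

We claim that $0\le\mathbb EZ_j-V_j\le H\eta$ on $\mathcal X$. This is clear for $j=0$. If it holds for $j-1$, Lemma 1 shows that (10) estimates $\nabla_uQ_j$ with bias at most $\iota H\eta$. By Lemma 2 and $\eta\le\delta$,

$$\mathbb E\,Q_j(x,\pi^j(x))-V_j(x)\le\frac{4\kappa}m+\frac{2\iota^2H^2\eta^2}\mu\le\eta.\tag{11}$$

It follows that $0\le\mathbb EZ_j-V_j\le\eta+\gamma H\eta=H\eta$, which proves the claim.

Take $\pi_b=\pi^d$. We have $Q^\star-Q_d\le\gamma^dH\le\eta$ and $V^\star\ge V_d$. Hence (11) gives $\mathbb E\rho(x,\pi_b(x))\le2\eta$. Since $\rho\le H$,

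$$\mathbb E\rho(x,\pi_b(x))^2\le2H\eta=\delta^2,$$

which is Assumption 3.

Let $c_j$ count the simulator calls and QPs used by $Z_j$, including its evaluation of $\pi^j$. Then $c_0=0$ and

$$c_j=m(2+c_{j-1})+1+c_{j-1},$$

so $c_d\le2(m+2)^d$. Since $\kappa\le16K$ and $1/\delta\le5000K$, we have $\ln(m+2)=O(\ln(HK))$ and $d=O(H\ln(HK))$. This proves the first statement. The second follows from Theorem 2 with $k=\lceil2H\kappa/\varepsilon\rceil$, after increasing $c$. ∎

With this controller, the unbiased estimates of Theorem 1 and Corollary 1 have finite expected cost under Assumptions 1 and 2 alone. The dimensions enter only through $K$ and through the cost of the elementary operations, such as one simulator call or one QP.

### B. Lower bounds

Consider controllers that know $\ell$, $U$, $G$, $\varphi$, $\gamma$, and a family of candidate systems. They learn which member they face through simulator calls and measurements. Call a controller *$\varepsilon$-optimal for the family* if $J^\pi-V^\star\le\varepsilon$ for every member and every initial state.

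**Theorem 4.** Let $0<\varepsilon\le10^{-7}$.

1. There is a pair of scalar constrained linear-quadratic problems satisfying Assumptions 1–3, with $\pi_b=0$ and with $H,L,\iota,\mu$ independent of $\varepsilon$, for which every $\varepsilon$-optimal controller needs at least $1/(2000\varepsilon)$ simulator calls.
2. For every integer $H\ge2$, there is a family satisfying Assumptions 1 and 2, with $L=\mu=1/100$ and $\iota=\pi H$, for which every $\varepsilon$-optimal controller needs at least $10^{-9}\,2^H/\varepsilon$ simulator calls.

Both bounds concern the expected number of calls before the first input is applied, for some member and initial state.

*Proof.* See Appendix C. ∎

For the second family, Theorem 3 gives $\exp(O(H\ln^2H))/\varepsilon$. The dependence on $\varepsilon$ is therefore optimal, and the exponent in $H$ is optimal up to logarithmic factors.

## VII. Conclusion

For bounded discounted problems with smooth noise and strong convexity in the first input, simulations of a suboptimal controller yield unbiased gradients of the optimal cost. Online tuning with these gradients approaches the global closed-loop optimum at the same rate in $\varepsilon$ as a single-stage strongly convex stochastic program. Once a base controller meets a fixed tolerance, the number of its evaluations is polynomial in $H$, $K$ and $1/\varepsilon$.

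Two questions remain open. The exponential lower bound uses nonlinear dynamics, so linear systems may admit a cheaper base controller. The tolerance is also conservative and uniform over the state space. A version weighted by visitation probabilities would apply more readily to controllers tuned offline.

## Appendix

### A. Proof of Proposition 2

The system has the form (1) with $G=hB$. Thus $S=B^\top w/\sigma^2$, which gives the stated value of $\iota$.

Let $\mathcal K$ denote convolution with the law of $w$, and set $W_j=\mathcal KV_j$. Then $0\le W_j\le1/\lambda$. Differentiating the Gaussian density along a unit vector gives, for bounded measurable $\psi$,

$$\|\nabla\mathcal K^k\psi\|\le\frac{\sup|\psi|}{\sigma\sqrt{kh}},\qquad\|\nabla^2\mathcal K^k\psi\|\le\frac{2\sup|\psi|}{\sigma^2kh}.\tag{12}$$

Put $\theta=1-\nu h$ and $\psi_j=V_j-\theta W_{j-1}$. At a minimizing input,

$$V_j(x)=\ell(x,u)+\gamma W_{j-1}\big(x+h(f_0(x)+B(x)u)\big).$$

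Since $\gamma-\theta=(\nu-\lambda)h\ge0$, this implies

$$\sup|\psi_j|\le h\Big(\frac\nu\lambda+b\sup\|\nabla W_{j-1}\|\Big).\tag{13}$$

Iterating $W_j=\theta\mathcal KW_{j-1}+\mathcal K\psi_j$ gives

$$W_j=\sum_{k=1}^j\theta^{k-1}\mathcal K^k\psi_{j-k+1}.\tag{14}$$

We use the estimates

$$\sum_{k\ge1}\frac{\theta^{k-1}}{\sqrt k}\le\frac3{\sqrt{\nu h}},\qquad\sum_{k\ge1}\frac{\theta^{k-1}}k\le2\ln\frac1{\nu h}.$$

The first follows by splitting the sum at $1/(\nu h)$. The second follows from the logarithmic series and $\theta\ge1/2$.

We show by induction that $\sup|\psi_j|\le2h\nu/\lambda$. For $j=1$, this follows from (13) and $W_0=0$. If it holds up to $j$, then (12) and (14) give

$$\sup\|\nabla W_j\|\le\frac{6\sqrt\nu}{\lambda\sigma}.$$

Since $b\le\sigma\sqrt\nu/6$, inequality (13) proves the bound for $j+1$.

The second estimate in (12) now yields

$$\sup\|\nabla^2W_j\|\le\frac{8\nu}{\lambda\sigma^2}\ln\frac1{\nu h}.$$

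By (6), we conclude that

$$\nabla_u^2Q_{j+1}=hR+\gamma h^2B^\top(\nabla^2W_j)B\succeq\frac{hr}2I.\qquad∎$$

### B. Proof of Lemma 2

Let $u^\circ$ minimize $\Phi$ on $U(x)$, and set $u^{m+1}=\mathrm{MPC}(x,p^{m+1})$. Define

$$d_i=\mathbb E\|u^i-u^\circ\|^2,\qquad r_i=\mathbb E\Phi(u^i)-\Phi(u^\circ).$$

Nonexpansiveness of the projection and strong convexity give

$$d_{i+1}\le d_i-2\alpha_i\Big(r_i+\frac\mu2d_i-e\sqrt{d_i}\Big)+\alpha_i^2\mu\kappa.$$

Substituting $\alpha_i$ and rearranging yields

$$r_i-e\sqrt{d_i}\le\frac{\mu(i-1)}4d_i-\frac{\mu(i+1)}4d_{i+1}+\frac\kappa{i+1}.$$

After multiplication by $i$, the terms in $d_i$ on the right telescope. Hence

$$\sum_{i=1}^mi\big(r_i-e\sqrt{d_i}\big)\le\kappa m.$$

If $e=0$, convexity bounds the expected error of $\bar u$ by $2\kappa/(m+1)$. In general, $d_i\le2r_i/\mu$ implies $e\sqrt{d_i}\le r_i/2+e^2/\mu$. The bound then becomes $4\kappa/(m+1)+2e^2/\mu$. ∎

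### C. Proof of Theorem 4

We use a standard testing argument. Suppose that a procedure distinguishes two hypotheses with error probability at most $1/4$ under each. By Pinsker's inequality, the relative entropy between its two transcript laws is at least $1/2$. If each call contributes conditional relative entropy at most $\chi$, the chain rule shows that the expected number of calls under the first hypothesis is at least $1/(2\chi)$.

By (4), the first input of an $\varepsilon$-optimal controller has expected regret at most $\varepsilon$. We use its sign as the test, counting zero as an error.

*Part 1.* Let

$$x^+=u+w+\xi,\qquad\mathcal X=[-3,3],\qquad U=[-1,1],\qquad\ell=\frac{x^2+u^2}{10},\qquad\gamma=\frac12.$$

The noise $w$ has density $\varphi_1$ from (2). The disturbance $\xi\in\{-1,1\}$ has mean $\theta$ or $-\theta$, where $\theta^2=240\varepsilon$. Assumptions 1 and 2 hold with $L=\mu=1/5$ and $\iota=\pi$. A direct calculation gives

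$$\rho(x,u)=\frac3{20}\Big(u+\frac{\mathbb E\xi}3\Big)^2.$$

The zero input has regret $4\varepsilon\le\delta$, so Assumption 3 holds.

An input with the wrong sign has regret at least $4\varepsilon$, so the test has error probability at most $1/4$. Each simulator call contributes relative entropy

$$\theta\ln\frac{1+\theta}{1-\theta}\le4\theta^2.$$

At least $1/(8\theta^2)=1/(1920\varepsilon)$ calls are therefore needed.

*Part 2.* We combine the same test with a hidden-leaf construction in the style of [8]. Set $U=[-1,1]$, $G=1$ and $s=1/H$, and let $w$ have density $\varphi_s$. Given $v=u+w$, the simulator tosses a coin whose probability of heads is $\frac12(1+v/(1+s))$, clipped to $[0,1]$. For admissible inputs, the overall probability of heads is

$$\frac12\Big(1+\frac u{1+s}\Big),$$

which is affine in $u$.

The finite state space contains a start state, a large number of binary trees of depth $H$, and three absorbing states called good, bad and reference. Each tree has $M=2^H$ leaves, at most one of which is marked. The transitions are as follows.

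- From the start state, heads leads to the root of a uniformly chosen tree, and tails leads to the reference state.
- Within a tree, the coin selects the child.
- A marked leaf leads to the good state. Every other leaf leads to the bad state.

The stage cost is $u^2/200$, plus $1/2$ in the bad state and a constant $c_0\in[0,1/2]$ in the reference state. Every $Q_j(x,\cdot)$ equals $u^2/200$ plus an affine function. Assumptions 1 and 2 therefore hold with the stated constants. The family consists of all markings.

The root of an unmarked tree has optimal cost

$$\Lambda=\gamma^{H+1}H/2\ge H/16.$$

The root of a marked tree has optimal cost $\Lambda-\Delta$, where by symmetry $\Delta$ does not depend on the leaf. Steering with $u=\pm1$ reaches the mark with probability at least $1-Hs/2=1/2$, at input cost at most $H/200$. Hence

$$\Delta\ge\Lambda/2-H/200\ge H/40.$$

Choose $c_0=(\Lambda-\Delta/2)/H$. If the fraction of marked trees is $\frac12+\vartheta$, then at the start state

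$$Q^\star(u)=\frac{(u-a\vartheta)^2}{200}+\text{constant},\qquad a=\frac{50\gamma\Delta}{1+s}\ge\frac12.$$

Set $\theta^2=32000\varepsilon$, so that $\theta\le1/4$. Under the two hypotheses, mark each tree independently with probability $p_\pm=\frac12\pm\theta$, at a uniformly chosen leaf. Take enough trees that, under either hypothesis, $\vartheta$ is within $\theta/2$ of its mean with probability at least $9/10$.

On this event, the optimal first input has the sign of the hypothesis and magnitude at least $\theta/4$. By (5), a wrong sign has regret at least $\theta^2/3200=10\varepsilon$. The test therefore has error probability at most $1/5$.

A call is informative only at a new leaf of a tree whose mark has not been found. If $k<M$ leaves of that tree have been examined, the conditional probability of finding a mark is

$$\phi(p)=\frac p{M-pk}.$$

For $p\in[1/4,3/4]$, we have $1/(4M)\le\phi(p)\le1/2$ and $\phi'(p)\le16/M$. The relative entropy of the call is thus at most

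$$\frac{\big(\phi(p_+)-\phi(p_-)\big)^2}{\phi(p_-)\big(1-\phi(p_-)\big)}\le\frac{8192\,\theta^2}M.$$

The expected number of calls, averaged over the markings of the first hypothesis, is at least

$$\frac M{16384\,\theta^2}\ge10^{-9}\,\frac{2^H}\varepsilon.$$

The same bound holds for at least one marking. ∎
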